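\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sys}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Exact Dimensionality Reduction for\\
Synchronous Multirate Line Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
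\maketitle

\begin{abstract}
When $m$ samples lie on a uniform grid of $n$ points, line spectral
estimation by total-variation minimization is a semidefinite program of
dimension $n+1$. Ferreira Da Costa and Dai stated that it is equivalent to a
program of dimension $m+1$, and applied this to multirate sampling. The first
part of this paper treats two synchronous samplers with coprime integer rates
covering a window $[0,T]$, where $T\geq3$ is an integer. We prove that the
smallest dimension of a semidefinite program that is exact for all
observations equals $n+1$, although $m$ can be of order $\sqrt n$. The stated
equivalence therefore fails, and no other formulation saves a single
dimension. The proof combines the osculating spaces of a Gram factorization
with an identity between four polynomials of degree six.

The second part concerns other synchronous systems. Three pairwise coprime
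samplers on an integer window $T\geq8$ require dimension at least $(n-1)/3$,
which can be of order $m^3$. Two samplers with incommensurate rates, taking at
least four and three samples, admit no exact program of any dimension when
the frequencies range over the real line. In contrast, any number of pairwise
coprime samplers on a common integer window admit a linear program of relative
accuracy $\varepsilon$ with $\mathcal{O}(m/\varepsilon)$ inequalities.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onvex} programming locates the frequencies of a sum of
sinusoids without confining them to a grid. Suppose that the signal
$x(t)=\int e^{i2\pi\xi t}\,\mathrm{d}\hat x(\xi)$ is observed on a set $\cT$
of $m$ instants, and let $y\in\C^m$ collect the samples. The estimator studied
in \cite{CF,TBSR} is a solution of
\begin{equation}
\min_{\hat x}\ \|\hat x\|_{\mathrm{TV}}\quad\text{subject to}\quad
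\int_\R e^{i2\pi\xi t}\,\mathrm{d}\hat x(\xi)=y_t,\quad t\in\cT,
\label{eq:TV}
\end{equation}
where $\hat x$ ranges over the finite complex measures. If $\cT$ is contained
in a uniform grid of $n$ points, the dual of (\ref{eq:TV}) is a semidefinite
program (SDP) whose matrix inequality has dimension $n+1$.

This dimension is paid for every point of the grid, whether it is observed or
not. The cost is most visible for multirate systems and coprime arrays
\cite{VP}, which are designed to make $n$ much larger than $m$. Two samplers
of coprime rates $k_1$ and $k_2$ take $k_1+k_2-1$ distinct samples per unit of
time, while their common grid has $k_1k_2$ points per unit of time.

Ferreira Da Costa and Dai \cite{FD} asked whether the dimension can be made to
depend on $m$ alone. Their Theorem II.4 states that dimension $m+1$ suffices
whenever the first point of the grid is observed, and synchronous coprime
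sampling is one of their two multirate examples. They also observed that no
convenient description of the dual feasible set is known for samplers without
a common grid. We address both matters by lower bounds that apply to every
semidefinite formulation.

\subsection*{Related work on the size of semidefinite programs}

The reduced program of \cite{FD} appears again in \cite{FD17}. Cosse
\cite{Cosse} and Ferreira Da Costa and Chi \cite{FC} study compressed programs
through sum-of-squares certificates for sparse signals. Their aim is
tightness on a class of signals, which is weaker than equivalence
with~(\ref{eq:TV}).

Lower bounds for arbitrary formulations start from the factorization theorem
of Gouveia, Parrilo and Thomas \cite{GPT}; see \cite{survey} for a survey.
Bounds drawn from chains of faces or from neighborliness
\cite{Averkov,Saunderson} can be exact, but they are at most linear in the
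dimension of the convex set, hence in $m$. Bounds beyond the dimension are
known for polytopes from combinatorial optimization \cite{LRS,KL}. They are
asymptotic, and do not concern the sets studied here. We know of no earlier
bound superlinear in $m$ for coprime sampling.

Scheiderer \cite{Scheiderer} found the first convex semialgebraic sets with no
semidefinite representation. His argument, in the form given by Fawzi
\cite{Fawzi}, expands a factorization in a Taylor series at a generic point.
We use this idea throughout. For coprime samplers a representation does exist,
so the expansion has to produce a count of dimensions. We obtain it by
expanding at all the aliases of one frequency simultaneously. For
incommensurate samplers we use a positive polynomial, separable up to a
quadratic term, that is not a sum of squares. The existence of such
polynomials was shown by Ahmadi, Dibek and Hall \cite{ADH}.

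\subsection*{Focus and organization of this paper}

Section \ref{sec:setup} defines exact programs and states the main result,
Theorem \ref{thm:main}, which determines their minimal dimension for two
synchronous coprime samplers on an integer window $T\geq3$. Section
\ref{sec:other} presents the results on three or more samplers, short windows,
incommensurate rates and approximate programs. The main result is proved in
Section \ref{sec:proof}. Section \ref{sec:discussion} lists the cases that
remain open, and the appendices contain the other proofs.

\section{Semidefinite dimension of partially observed systems}
\label{sec:setup}

\subsection{Problem setup}

A \emph{synchronous multirate system} $\sys$ consists of $p$ samplers. The
$j$th one has rate $f_j>0$ and reads $x$ at the $n_j$ instants $l/f_j$,
$l\in\llbracket0,n_j-1\rrbracket$. The union of these instants is $\cT$, and
$m=|\cT|$. If the ratios of the rates are rational, then $\cT$ lies on a
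uniform \emph{common grid}, and $n$ denotes the smallest number of points of
such a grid.

Let $k_1,\dots,k_p\geq2$ be pairwise coprime integers and let $T$ be a
positive integer. The \emph{coprime system} $\sys(k_1,\dots,k_p;T)$ has
$f_j=k_j$ and $n_j=k_jT+1$, so that each sampler covers $[0,T]$. Two of its
samplers share only the integer instants. Writing $N=k_1\cdots k_p$, one has
\begin{equation}
m=1+T\Big(1+\sum_{j=1}^p(k_j-1)\Big),\qquad n=NT+1.
\label{eq:mn}
\end{equation}

\subsection{Notations}

Vectors of $\C^m$ are indexed by $\cT$, and $e_0$ is the basis vector of the
instant $0$. The spaces of square and Hermitian matrices of order $r$ are
$\mathrm{M}_r(\C)$ and $\mathrm{S}_r(\C)$. Matrices carry the Frobenius norm.
We put
\[
\psi(\xi)=\big(e^{i2\pi\xi t}\big)_{t\in\cT},\qquad
Q_c(\xi)=c^\trans\psi(\xi),\quad c\in\C^m.
\]
For positive integers $s=(s_1,\dots,s_p)$, let
\[
q_t(s)=\sum_{J\subseteq\llbracket1,p\rrbracket,\ |J|\leq t}\
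\prod_{j\in J}(s_j-1).
\]
This is the number of points of $\prod_j\llbracket0,s_j-1\rrbracket$ with at
most $t$ nonzero coordinates. It equals $s_1\cdots s_p$ when $p\leq t$.

\subsection{Dual problem and exact programs}

The dual of (\ref{eq:TV}) maximizes $\Re(y^\trans c)$ over
\[
\cD=\{c\in\C^m:\ |Q_c(\xi)|\leq1\text{ for all }\xi\in\R\}.
\]
This set is convex and compact, and contains the origin in its interior.

\begin{defn}[Exact program]
An \emph{exact program of dimension $r$} for $\sys$ consists of a real affine
subspace $\cL\subseteq\mathrm{S}_r(\C)$ and a real affine map
$\Pi:\cL\to\C^m$ such that
\[
\forall y\in\C^m,\qquad
\sup\{\Re(y^\trans\Pi(X)):\ X\in\cL,\ X\succeq0\}
=\max_{c\in\cD}\Re(y^\trans c).
\]
Equivalently, the image under $\Pi$ of the feasible set has closure $\cD$. The
\emph{semidefinite dimension} $\sd(\sys)$ is the least such $r$, and is
infinite if there is none.
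\end{defn}

A description of $\cD$ by several real or complex matrix inequalities, with
any number of equations and auxiliary variables, takes this form with $r$
equal to the sum of the orders of the inequalities. By polarity \cite{GPT},
lower bounds on $\sd(\sys)$ also apply to descriptions of the unit ball of the
atomic norm.

Two facts will be used without further comment. First, the bounded real lemma
\cite{Dumitrescu} gives
\begin{equation}
\sd(\sys)\leq n+1
\label{eq:upper}
\end{equation}
whenever a common grid exists; this is the unreduced program of
\cite[Lemma II.1]{FD}. Second, removing samples cannot increase $\sd$. Indeed,
it replaces $\cD$ by a section through the interior point $0$, which only adds
equations to a program.

\subsection{Main result}

\begin{thm}[Minimal dimension]\label{thm:main}
Let $\sys=\sys(k_1,\dots,k_p;T)$ be a coprime system with $T\geq3$. Then
\[
\sd(\sys)\geq m+1+T\sum_{i<j}(k_i-1)(k_j-1).
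\]
For $p=2$ equality holds, that is,
\[
\sd(\sys)=k_1k_2T+2=n+1.
\]
\end{thm}

For two samplers the unreduced program is thus of minimal dimension. The
smallest instance is $\sys(2,3;3)$, with $13$ samples and semidefinite
dimension $20$. The system $\sys(k,k+1;3)$ has $6k+1$ samples and semidefinite
dimension $3k^2+3k+2$. Adding samples inside the common grid leaves the value
$n+1$ unchanged. If the final instant $T$ is omitted, as it is in
\cite[Section III-E]{FD}, the lower bound for the window $T-1$ applies
provided that $T\geq4$.

Theorem \ref{thm:main} contradicts \cite[Theorem II.4]{FD}. The gap in that
proof lies in its Lemma A.1, where a Hermitian form is taken to be positive
semidefinite because it is nonnegative on a spanning family of vectors.
Theorem \ref{thm:main} concerns programs that are exact for every $y$. It does
not exclude smaller programs that are tight on a restricted class of signals.

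\section{Other multirate sampling systems}\label{sec:other}

\subsection{Three or more samplers}

The proof of Theorem \ref{thm:main} only involves spikes with positive
amplitudes. Letting their phase vary brings a third sampler into the count.
The following bound is proved in Appendix \ref{app:three}.

\begin{thm}\label{thm:three}
Let $\sys=\sys(k_1,\dots,k_p;T)$ be a coprime system with $T\geq8$. Then
\[
\sd(\sys)\geq(\lfloor T/2\rfloor-1)\,q_3(k_1,\dots,k_p).
\]
In particular, $(n-1)/3\leq\sd(\sys)\leq n+1$ when $p=3$.
\end{thm}

For three rates of comparable size and a fixed window $T\geq8$, the minimal
dimension is therefore of order $m^3$.

\subsection{Short observation windows}

The classical coprime array spans a single period, and is not covered by
Theorem \ref{thm:main}. The next statement, proved in Appendix
\ref{app:short}, allows short and unequal windows.

\begin{prop}\label{prop:short}
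Let $\sys$ consist of two synchronous samplers with coprime integer rates
$k_1,k_2$ and $n_1,n_2\geq4$. Then
\[
\sd(\sys)\geq3s_1s_2+2,\qquad s_j=\min\{k_j,\lfloor n_j/4\rfloor\}.
\]
\end{prop}

For $\sys(k_1,k_2;1)$ this is $(3/16-o(1))\,n$ as both rates grow.

\subsection{Systems without a common grid}

\begin{thm}\label{thm:irrational}
Suppose that a synchronous system contains two samplers with $f_1/f_2$
irrational, $n_1\geq4$ and $n_2\geq3$. Then it has no exact program.
Consequently, a synchronous system in which every sampler takes at least four
samples has an exact program if and only if it has a common grid.
\end{thm}

The proof is given in Appendix \ref{app:irrational}. The six instants
$0,1,2,3,\sqrt2,2\sqrt2$ already provide an example.

\begin{rem}
The hypotheses cannot simply be dropped. Consider two samplers with $f_1/f_2$
irrational. If $n_2=2$, Kronecker's theorem turns the dual constraint into
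$\|P_1\|_\infty+|c_{1/f_2}|\leq1$, where $P_1$ is the polynomial of the first
sampler. If the second sampler has a delay $\tau$ such that $1/f_1$, $1/f_2$
and $\tau$ are rationally independent, the constraint becomes
$\|P_1\|_\infty+\|P_2\|_\infty\leq1$. Both have exact programs by the bounded
real lemma.
\end{rem}

\subsection{Approximate programs}

A dimension linear in $m$ is available for coprime systems at any fixed
accuracy. The construction combines the usual discretization of the dual
constraint \cite{BTR} with the Chinese remainder theorem.

\begin{prop}\label{prop:approx}
For every coprime system and every integer $M\geq2$, there is a polyhedron
$\mathcal{P}$, described with auxiliary variables by at most $4M^2m$ linear
inequalities, such that
\[
\Big(1-\frac{\pi^2}{4M^2}\Big)\mathcal{P}\subseteq\cD\subseteq\mathcal{P}.
\]
\end{prop}

\begin{IEEEproof}
Define $\mathcal{P}$ by the inequalities $\Re(\omega Q_c(\xi))\leq1$ for
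$\xi\in\frac1{MT}\Z$ and $\omega^{2M}=1$. It contains $\cD$. The frequencies
of $e^{-i\pi T\xi}Q_c(\xi)$ lie in $[-T/2,T/2]$, so Bernstein's inequality
bounds its second derivative by $\pi^2T^2\|Q_c\|_\infty$. At the grid point
nearest to a maximum of $|Q_c|$, the modulus is thus at least
$(1-\pi^2/(8M^2))\|Q_c\|_\infty$. Rounding the phase costs a factor
$\cos(\pi/(2M))\geq1-\pi^2/(8M^2)$. This proves the first inclusion.

Write $Q_c=\sum_jQ_j$, where $Q_j$ has period $k_j$ and depends linearly on
$c$. By the Chinese remainder theorem,
\[
\max_{b\in\Z}\Re(\omega Q_c(u+b))
=\sum_{j=1}^p\ \max_{0\leq a<k_j}\Re(\omega Q_j(u+a)).
\]
For each of the $2M^2T$ pairs $(u,\omega)$ with
$u\in\frac1{MT}\Z\cap[0,1)$, introduce one variable bounding each maximum on
the right. This uses $2M^2T(1+\sum_jk_j)$ inequalities, which is at most
$4M^2m$ by (\ref{eq:mn}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

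\subsection{Gram factorization of an exact program}

Let $\Gamma$ be the closure of $\{\omega\psi(\xi):|\omega|=1,\ \xi\in\R\}$.
Under entrywise multiplication it is a closed subgroup of the
$m$-dimensional torus. It is therefore an analytic manifold defined by
finitely many monomial equations, and in particular a semialgebraic set. One
has $c\in\cD$ if and only if $\Re(c^\trans\gamma)\leq1$ on $\Gamma$.

The following lemma is the factorization theorem of \cite{GPT}, with a
semialgebraic choice of one factor as in \cite{Fawzi}.

\begin{lem}\label{lem:factor}
Suppose that $\sys$ has an exact program of dimension $r$. There exist
$\rho\leq r$, a semialgebraic map $W:\Gamma\to\mathrm{M}_\rho(\C)$ and a
bounded family $\{R_c\}_{c\in\cD}$ in $\mathrm{M}_\rho(\C)$ such that
\begin{equation}
\forall c\in\cD,\ \forall\gamma\in\Gamma,\qquad
1-\Re(c^\trans\gamma)=\|R_cW(\gamma)\|^2.
\label{eq:factor}
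\end{equation}
\end{lem}

\begin{IEEEproof}
After restricting to the range of a feasible matrix of maximal rank, we may
assume that $\cL$ contains a positive definite matrix. For $\gamma\in\Gamma$,
the affine function $1-\Re(\Pi(X)^\trans\gamma)$ has infimum zero on the
feasible set, because $\bar\gamma_0e_0\in\cD$. Strong duality gives a matrix
$B\succeq0$ with
\[
\forall X\in\cL,\qquad1-\Re(\Pi(X)^\trans\gamma)=\tr(XB).
\]
Let $B(\gamma)$ be the unique such matrix of least norm. It depends
semialgebraically on $\gamma$, by quantifier elimination.

Compress all matrices to the span of the ranges of the $B(\gamma)$, and call
its dimension $\rho$. Finitely many $B(\gamma)$ then have a positive definite
sum. Since $\tr(XB(\gamma))\leq2$, the compressed feasible matrices form a
bounded set. Taking limits, we get a bounded family $X_c\succeq0$ with
$\tr(X_cB(\gamma))=1-\Re(c^\trans\gamma)$ for all $c\in\cD$ and
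$\gamma\in\Gamma$. Set $W=B^{1/2}$ and $R_c=X_c^{1/2}$.
\end{IEEEproof}

A semialgebraic map on a semialgebraic analytic manifold is real analytic
outside a closed semialgebraic subset of smaller dimension \cite{BCR}. We
apply this fact to $W$ and to its restriction to the curve $\psi(\R)$, when
that curve is closed.

\subsection{Osculating spaces along the aliases of a frequency}

For the rest of this section the rates are pairwise coprime integers $k_j$
with product $N$. Fix integers $D\geq3$ and $1\leq s_j\leq k_j$. For an
integer $b$, write $b_j\in\llbracket0,k_j-1\rrbracket$ for its residue modulo
$k_j$, and let
\[
\cB=\{b\in\llbracket0,N-1\rrbracket:\ b_j<s_j\text{ for all }j\}.
\]
The residues identify $\cB$ with $\prod_j\llbracket0,s_j-1\rrbracket$. A
\emph{cylinder of order at most $t$} is a subset of $\cB$ obtained by fixing
at most $t$ residues.

Let $W_b$, $b\in\cB$, be real analytic maps from an open interval to
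$\mathrm{M}_\rho(\C)$. Denote by $E_l(u)\subseteq\C^\rho$ the span of the
columns of the derivatives $W_b^{(i)}(u)$ with $b\in\cB$ and $i\leq l$, and
put $E_{-1}(u)=\{0\}$.

\begin{defn}
A set $\mathcal{X}\subseteq\cB$ is \emph{detectable at $u_0$} if there is a
linear map $\Lambda:E_{D-1}(u_0)\to\C^\rho$ that vanishes on $E_{D-2}(u_0)$
and satisfies
\[
\Lambda W_b^{(D-1)}(u_0)\neq0\iff b\in\mathcal{X}.
\]
\end{defn}

\begin{lem}\label{lem:count}
The interval contains a point $u_0$ with the following property. If every
cylinder of order at most $t$ is detectable at $u_0$, then
$\dim E_{D-1}(u_0)\geq D\,q_t(s)$.
\end{lem}

\begin{IEEEproof}
By analyticity, each $\dim E_l(u)$ is constant outside a discrete set. Choose
$u_0$ near which these dimensions are constant for all $l<D$, and let
$\mu_l=\dim E_l(u_0)-\dim E_{l-1}(u_0)$.

Take a basis of $E_{l-1}(u_0)$ among the columns that define it, and complete
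it to a basis of $E_l(u_0)$ by columns $w_1,\dots,w_{\mu_l}$ of the matrices
$W_b^{(l)}$. Near $u_0$, every column of every $W_b^{(l)}(u)$ is a combination
of the same columns evaluated at $u$, with smooth coefficients.
Differentiating shows that $E_{l+1}(u_0)$ is spanned by $E_l(u_0)$ and
$w_1'(u_0),\dots,w_{\mu_l}'(u_0)$. Hence
$\mu_0\geq\mu_1\geq\dots\geq\mu_{D-1}$.

List the $q_t(s)$ points of $\cB$ with at most $t$ nonzero residues, in
nondecreasing order of the number of such residues. For a point $a$ of the
list, the cylinder obtained by fixing its nonzero residues contains $a$ and no
earlier point. This cylinder is detectable, so some column of
$W_a^{(D-1)}(u_0)$ lies outside the span of $E_{D-2}(u_0)$ and of the columns
attached to the earlier points. Thus $\mu_{D-1}\geq q_t(s)$, and summing the
$\mu_l$ gives the result.
\end{IEEEproof}

\subsection{An identity between four nonnegative polynomials}

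Introduce the monic polynomials of degree $D$
\[
g_{00}=v^{D-3}(v^3-26v),\quad
g_{10}=v^{D-3}(v^3-18v+28),\quad
g_{01}=v^{D-3}(v^3-18v-28).
\]
None has a term in $v^{D-1}$. All their roots are real, since
$v^3-18v\pm28=(v\mp2)(v^2\pm2v-14)$. Let
\[
F_{00}=g_{00}^2,\quad F_{10}=g_{10}^2,\quad F_{01}=g_{01}^2,\quad
F_{11}=v^{2D-6}(v^2-14)^2(v^2+8).
\]
These four polynomials are nonnegative and monic of degree $2D$, and
\begin{equation}
F_{00}+F_{11}=F_{10}+F_{01}=v^{2D-6}(2v^6-72v^4+648v^2+1568).
\label{eq:identity}
\end{equation}
The identity says that $F_{ij}$ is a function of $i$ plus a function of $j$.
Two samplers can therefore produce these polynomials by each controlling one
index. The next lemma shows that every factorization nevertheless singles out
the pair $(1,1)$.

\begin{lem}\label{lem:rigid}
Let $G$ be a matrix polynomial of degree at most $D$ with
$\|G(v)\|^2=F_{ij}(v)$ for all real $v$. The coefficient of $v^{D-1}$ in $G$
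is nonzero if and only if $(i,j)=(1,1)$.
\end{lem}

\begin{IEEEproof}
A real zero of $F_{ij}$ of order $2l$ is a zero of every entry of $G$ of order
at least $l$. If $(i,j)\neq(1,1)$, then $G$ is $g_{ij}$ times a constant
matrix, and the coefficient vanishes. Otherwise
$G=v^{D-3}(v^2-14)(G_1v+G_0)$ with $\|G_1v+G_0\|^2=v^2+8$. The coefficient is
then $G_0$, and $\|G_0\|^2=8$.
\end{IEEEproof}

The factors of Lemma \ref{lem:factor} need not be polynomials, but they become
polynomials under magnification. The terms $S_b$ below are zero in the proof
of Theorem \ref{thm:main}, and serve in Appendix \ref{app:three}.

\begin{lem}\label{lem:zoom}
For each $b\in\cB$, let $\Phi_b$ be one of the four polynomials $F_{ij}$, and
let $S_b$ be a polynomial of degree at most $D$ with no term in $v^{D-1}$.
Suppose that matrices $R_\delta$ and $Z_{\delta,b}$, bounded as
$\delta\to0^+$, satisfy
\[
\big\|\delta^{-D}R_\delta W_b(u_0+\delta v)+S_b(v)Z_{\delta,b}\big\|^2
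\longrightarrow\Phi_b(v)
\]
for all $b\in\cB$ and $v\in\R$. Then $\{b:\Phi_b=F_{11}\}$ is detectable at
$u_0$.
\end{lem}

\begin{IEEEproof}
Since $R_\delta$ is bounded, Taylor's formula shows that the matrix inside the
norm differs by $\mathcal{O}(\delta)$, for fixed $v$, from
\[
G_{\delta,b}(v)=\sum_{l=0}^D\delta^{l-D}R_\delta W_b^{(l)}(u_0)\frac{v^l}{l!}
+S_b(v)Z_{\delta,b}.
\]
These polynomials are bounded at $D+1$ fixed points, so their coefficients are
bounded. Along a sequence $\delta\to0$ they converge, for every $b$, to
polynomials $G_b$ with $\|G_b\|^2=\Phi_b$.

For $l\leq D-2$, the matrices $\delta^{l-D}R_\delta W_b^{(l)}(u_0)$ are
bounded, and hence $\delta^{-1}R_\delta W_b^{(l)}(u_0)\to0$. For $l=D-1$, the
matrices $\delta^{-1}R_\delta W_b^{(D-1)}(u_0)$ converge to $(D-1)!$ times the
coefficient of $v^{D-1}$ in $G_b$. Thus $\delta^{-1}R_\delta$ converges on a
spanning set of $E_{D-1}(u_0)$. Its limit $\Lambda$ on this space is linear
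and vanishes on $E_{D-2}(u_0)$. Lemma \ref{lem:rigid} gives the remaining
requirement.
\end{IEEEproof}

\subsection{Interpolation by separate samplers}\label{sec:hermite}

Let $\cV_j$ be the space of real trigonometric polynomials of period $k_j$ and
degree at most $d_j$, and let $\cV=\sum_j\cV_j$. The space $\cV_j$ has
dimension $2d_j+1$, and a nonzero element has at most $2d_j$ zeros per period,
counted with multiplicity. Any Hermite interpolation problem with at most
$2d_j+1$ conditions is therefore solvable in $\cV_j$.

Let $L$ be an integer with $Ls_j\leq d_j$ for all $j$. For $0\leq a<s_j$ and
$0\leq l<2L$, choose $H_{j,a,l}\in\cV_j$ such that
\begin{equation}
\forall b\in\cB,\qquad
H_{j,a,l}(u_0+b+u)=\mathbf{1}[b_j=a]\,u^l+\mathcal{O}(u^{2L}).
\label{eq:hermite}
\end{equation}
If $\Delta(\xi)$ denotes the distance from $\xi$ to $u_0+\cB+N\Z$, periodicity
gives
\begin{equation}
H_{j,a,l}=\mathcal{O}(\Delta^l)\quad\text{uniformly on }\R.
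\label{eq:hermitebound}
\end{equation}
Call a family of real polynomials $P=\{P_b\}_{b\in\cB}$ \emph{additive} if it
is given in the form $P_b(v)=\sum_j\sum_{l<2L}\theta_{j,b_j,l}\,v^l$. For an
integer $M$ and $\delta>0$, define
\[
[P]_{\delta,M}=\sum_{j,a,l}\theta_{j,a,l}\,\delta^{M-l}H_{j,a,l}\in\cV.
\]
At the point $u_0+b+\delta v$, this function equals $\delta^MP_b(v)$ up to the
remainders in (\ref{eq:hermite}).

\subsection{Proof of the main statement}

We prove a slightly more general bound, which also yields Proposition
\ref{prop:short}. Take $d_j=n_j-1$, so that $\cV=\{\Re Q_c:c\in\C^m\}$.

\begin{prop}\label{prop:general}
Assume that $Ds_j\leq n_j-1$ for all $j$. Suppose that a nonnegative
$\sigma\in\cV$ vanishes exactly on $\cB+N\Z$, and that
$\sigma(b+u)=u^{2D}+\mathcal{O}(u^{2D+1})$ for all $b\in\cB$. Then
\[
\sd(\sys)\geq D\,q_2(s)+2.
\]
\end{prop}

\begin{IEEEproof}
Apply Lemma \ref{lem:factor} to an exact program of dimension $r$, and let $E$
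be the span of the columns of the matrices $W(\psi(\xi))$, $\xi\in\R$. By
(\ref{eq:factor}), the matrix $R_{e_0}$ vanishes on $E$, while
$\|R_{e_0}W(-\psi(0))\|^2=2$. Hence
\begin{equation}
\dim E\leq r-1.
\label{eq:face}
\end{equation}

We first factor every nonnegative element of $\cV$. Let $h=\Re Q_c$ be
strictly positive. For small $\eta>0$ one has
$|1-\eta Q_c|^2=1-2\eta h+\eta^2|Q_c|^2\leq1$, so $e_0-\eta c\in\cD$. Compose
$\eta^{-1/2}R_{e_0-\eta c}$ with the orthogonal projection onto $E$. This
gives a matrix $R(h)$ such that
\begin{equation}
\forall\xi\in\R,\qquad h(\xi)=\|R(h)W(\psi(\xi))\|^2.
\label{eq:positive}
\end{equation}
The columns of finitely many $W(\psi(\xi))$ span $E$, so
$\|R(h)\|^2\leq K\|h\|_\infty$ with $K$ independent of $h$. By taking limits,
this bound and (\ref{eq:positive}) extend to all nonnegative $h\in\cV$.

The map $\xi\mapsto W(\psi(\xi))$ is analytic outside a finite set modulo $N$.
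The maps $W_b(u)=W(\psi(u+b))$ are thus all analytic on some open interval.
Let $u_0$ be given by Lemma \ref{lem:count}, and put
$\sigma_0=\sigma(\cdot-u_0)\in\cV$. By (\ref{eq:positive}),
$R(\sigma_0)W_b(u_0+u)$ has norm $(1+o(1))|u|^D$. So $R(\sigma_0)$ vanishes on
$E_{D-1}(u_0)$ but not on $E$. Together with (\ref{eq:face}), this gives
\begin{equation}
r\geq\dim E_{D-1}(u_0)+2.
\label{eq:plustwo}
\end{equation}

It remains to detect a cylinder $\mathcal{X}$ of order at most two. Write its
indicator as $\chi_1\chi_2$, where each $\chi_i:\cB\to\{0,1\}$ depends on one
residue and may be constant. Set
\[
\Phi_b=F_{00}+\chi_1(b)(F_{10}-F_{00})+\chi_2(b)(F_{01}-F_{00}).
\]
By (\ref{eq:identity}), $\Phi_b$ is one of the $F_{ij}$, and equals $F_{11}$
exactly on $\mathcal{X}$. The family $\Phi_b-v^{2D}$ is additive, with terms
of degree $l<2D$. Take $L=D$ in Section \ref{sec:hermite} and let
\[
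h_\delta=\sigma_0+[\Phi-v^{2D}]_{\delta,2D}.
\]
Each remainder in (\ref{eq:hermite}) is multiplied by $\delta^{2D-l}$ with
$2D-l\geq1$. Hence, uniformly for bounded $v$,
\begin{equation}
h_\delta(u_0+b+\delta v)=\delta^{2D}\Phi_b(v)+\mathcal{O}(\delta^{2D+1}).
\label{eq:local}
\end{equation}
Where $\Delta\geq\delta$, the estimate (\ref{eq:hermitebound}) gives
$h_\delta-\sigma_0=\mathcal{O}(\delta\Delta^{2D-1})$, while $\sigma_0$ is at
least a positive constant times $\Delta^{2D}$. There is thus a constant $K_1$
such that $h_\delta\geq0$ where $\Delta\geq K_1\delta$. On the remaining set,
(\ref{eq:local}) and $\Phi_b\geq0$ give $h_\delta\geq-K_2\delta^{2D+1}$ for
some constant $K_2$.

The functions $h_\delta+K_2\delta^{2D+1}\in\cV$ are therefore nonnegative and
uniformly bounded, and they still satisfy (\ref{eq:local}). The matrices
$R_\delta=R(h_\delta+K_2\delta^{2D+1})$ meet the hypothesis of Lemma
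\ref{lem:zoom} with $S_b=0$, so $\mathcal{X}$ is detectable. Lemma
\ref{lem:count} and (\ref{eq:plustwo}) complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:general} with $D=T$, $s_j=k_j$ and
\[
\sigma(\xi)=\Big(\frac{\sin\pi\xi}{\pi}\Big)^{2T}.
\]
The frequencies of $\sigma$ are integers of modulus at most $T$, so
$\sigma\in\cV$, and its zero set is $\Z=\cB+N\Z$. We obtain
$\sd(\sys)\geq Tq_2(k_1,\dots,k_p)+2$, which is the stated bound by
(\ref{eq:mn}). For $p=2$ it equals $k_1k_2T+2=n+1$, and (\ref{eq:upper}) gives
equality.
\end{IEEEproof}

\section{Discussion and future work}\label{sec:discussion}

On the windows considered, the size of the common grid determines the
semidefinite dimension exactly for two coprime samplers, and up to a constant
factor for three. We have not determined it for four or more. In particular,
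we do not know whether $\sd(\sys)$ is bounded by a polynomial in $m$ when the
number of coprime samplers grows.

Several smaller cases are also open. For two coprime samplers with
$T\in\{1,2\}$, we only know the dimension up to a constant factor as both
rates grow. For two synchronous incommensurate samplers, the only undecided
case is $n_1=n_2=3$. Our lower bounds do not treat delayed samplers. Finally,
it would be useful to know how the minimal dimension depends on the accuracy
between the regimes of Proposition \ref{prop:approx} and
Theorem~\ref{thm:main}.

\appendices

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

Take $D=\lfloor T/2\rfloor-1\geq3$ and $s_j=k_j$. In Section
\ref{sec:hermite}, use $L=D+1$ and $d_j=k_jL$. Apply Lemma \ref{lem:factor} to
an exact program of dimension $r$, and parametrize the two-dimensional torus
$\Gamma$ by writing
\[
W(\xi,\phi)=W\big(e^{i\phi}e^{-i2\pi L\xi}\psi(\xi)\big).
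\]
This map is analytic on a dense open set. Hence there are a phase $\phi_0$ and
an open interval such that it is analytic near $(u+b,\phi_0)$ for all $u$ in
the interval and all $b\in\cB$. Put $W_b(u)=W(u+b,\phi_0)$, and let $u_0$ be
given by Lemma \ref{lem:count}. It suffices to detect every cylinder of order
at most three.

Let $A,I\in\cV$. Since $2L\leq T$, the function
$e^{-i\phi_0}e^{i2\pi L\xi}(1-A-iI)$ equals $Q_c$ for some $c\in\C^m$. One has
$c\in\cD$ exactly when
\begin{equation}
2A-A^2-I^2\geq0,
\label{eq:feasible}
\end{equation}
and in that case
\begin{equation}
\|R_cW(\xi,\phi_0+\phi)\|^2=1-(1-A(\xi))\cos\phi-I(\xi)\sin\phi.
\label{eq:slack}
\end{equation}

Write the indicator of the cylinder as $\chi_1\chi_2\chi_3$, where each factor
takes values in $\{0,1\}$ and depends on one residue. Omitting the argument
$b$ of these factors, set
\[
\Phi_b=F_{00}+\chi_1\chi_2(F_{10}-F_{00})+\chi_3(F_{01}-F_{00}).
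\]
This is one of the $F_{ij}$, and equals $F_{11}$ exactly on the cylinder. The
product $\chi_1\chi_2$ will be supplied by the square $I^2$. Factor
$F_{10}-F_{00}=UV$, with
\[
U=g_{10}-g_{00}=v^{D-3}(8v+28),\qquad
V=g_{10}+g_{00}=v^{D-3}(2v^3-44v+28).
\]
For a parameter $\lambda>0$, define
\begin{align*}
S_b&=\lambda^{-1}\chi_1U-\lambda\chi_2V,\\
C_b&=\Phi_b+\tfrac12S_b^2
=F_{00}+\chi_3(F_{01}-F_{00})+\tfrac12\lambda^{-2}\chi_1U^2
+\tfrac12\lambda^2\chi_2V^2.
\end{align*}
Both families are additive. The polynomial $S_b$ has degree at most $D$, no
term in $v^{D-1}$, and coefficient $-2\lambda\chi_2$ at $v^D$. The polynomial
$C_b-v^{2D}$ has degree at most $2D$ and coefficient $2\lambda^2\chi_2$ at
$v^{2D}$. Let $\sigma_0=(\sin(\pi(\xi-u_0))/\pi)^{2D}$ and
\[
A_\delta=\sigma_0+[C-v^{2D}]_{\delta,2D},\qquad I_\delta=[S]_{\delta,D}.
\]

We check feasibility. Where $\Delta\geq\delta$, the estimate
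(\ref{eq:hermitebound}) gives
\[
|A_\delta-\sigma_0|\leq\Big(K\lambda^2+K_\lambda\frac\delta\Delta\Big)
\Delta^{2D},\qquad
|I_\delta|\leq\Big(K\lambda+K_\lambda\frac\delta\Delta\Big)\Delta^D,
\]
where $K$ does not depend on $\lambda$. Moreover
$(2\Delta/\pi)^{2D}\leq\sigma_0\leq\pi^{-2D}$. Fix $\lambda$ small, and then
$K_1$ large, so that
\[
I_\delta^2\leq\sigma_0/2\leq A_\delta\leq1/2
\qquad\text{where }\Delta\geq K_1\delta.
\]
On this set (\ref{eq:feasible}) holds, even after a constant in $[0,1/2]$ is
added to $A_\delta$. For bounded $v$, at the point $u_0+b+\delta v$,
\begin{equation}
A_\delta=\delta^{2D}C_b(v)+\mathcal{O}(\delta^{2D+1}),\qquad
I_\delta=\delta^DS_b(v)+\mathcal{O}(\delta^{D+1}).
\label{eq:local3}
\end{equation}
Thus, where $\Delta\leq K_1\delta$, the left side of (\ref{eq:feasible}) is
$2\delta^{2D}\Phi_b(v)+\mathcal{O}(\delta^{2D+1})$. Adding
$K_2\delta^{2D+1}$ to $A_\delta$, with $K_2$ large, makes (\ref{eq:feasible})
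hold everywhere for small $\delta$, and preserves (\ref{eq:local3}). Let
$R_\delta$ be the matrix $R_c$ of the resulting vector $c\in\cD$.

Evaluate (\ref{eq:slack}) at $\xi=u_0+b+\delta v$ and $\phi=\delta^DS_b(v)$.
By (\ref{eq:local3}), the right side is
\[
\delta^{2D}\big(C_b-\tfrac12S_b^2\big)(v)+\mathcal{O}(\delta^{2D+1})
=\delta^{2D}\Phi_b(v)+\mathcal{O}(\delta^{2D+1}).
\]
On the left side,
\[
W(\xi,\phi_0+\phi)=W_b(u_0+\delta v)
+\delta^DS_b(v)\,\partial_\phi W(u_0+b,\phi_0)+\mathcal{O}(\delta^{D+1}).
\]
Lemma \ref{lem:zoom} applies with
$Z_{\delta,b}=R_\delta\,\partial_\phi W(u_0+b,\phi_0)$, so the cylinder is
detectable. Lemma \ref{lem:count} gives $r\geq Dq_3(k_1,\dots,k_p)$. The last
assertion follows from $D\geq T/3$ for $T\geq8$, and from $q_3=N$ for
$p=3$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:short}}\label{app:short}

Take $D=3$, and let $\beta_{j,a}(\xi)=\sin^2(\pi(\xi-a)/k_j)$ for
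$0\leq a<s_j$. For positive weights $\nu_{j,a}$, put
\[
\sigma_j=\Big(\prod_a\beta_{j,a}^3\Big)
\Big(\sum_a\nu_{j,a}\prod_{a'\neq a}\beta_{j,a'}\Big).
\]
This trigonometric polynomial has period $k_j$ and degree at most
$4s_j-1\leq n_j-1$. Its second factor is strictly positive, and its value at
$a$ involves only $\nu_{j,a}$. The weights can therefore be chosen so that
$\sigma_j(a+u)=u^6/2+\mathcal{O}(u^7)$ for every $a$. Then
$\sigma=\sigma_1+\sigma_2$ is nonnegative, vanishes exactly on $\cB+N\Z$, and
has the expansion required by Proposition \ref{prop:general}. Since
$3s_j\leq n_j-1$ and $q_2(s)=s_1s_2$, the bound follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:irrational}}\label{app:irrational}

\subsection{A positive polynomial that is not a sum of squares}

The following polynomial belongs to the class studied in \cite{ADH}. It is
chosen so that both of its properties can be checked by hand.

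\begin{lem}\label{lem:notsos}
Let $\Psi(w)=10^{-6}+5w+Kw^2(w-1)^2$. For $K$ large enough,
\[
F(v,w)=v^6-6vw+\Psi(w)
\]
is strictly positive on $\R^2$ and is not a sum of squares of polynomials.
\end{lem}

\begin{IEEEproof}
The inequality of arithmetic and geometric means gives
$v^6-6vw\geq-5|w|^{6/5}$. The function $10^{-6}+5w-5|w|^{6/5}$ is positive on
a neighborhood of $\{0,1\}$. Outside that neighborhood its modulus is at most
a constant times $w^2(w-1)^2$. Hence $F>0$ for large $K$.

Suppose that $F=\|G\|^2$ for a polynomial $G$ with values in a real Euclidean
space. Give $v$ and $w$ the weights $2$ and $3$. Since $F$ has weighted degree
$12$, the polynomial $G$ has weighted degree at most $6$. Thus
$G=G_0(w)+G_1(w)v+G_2v^2+G_3v^3$, where $G_2$ and $G_3$ do not depend on $w$.
Comparing the coefficients of $v^6,v^4,v^2,v$ and $1$ yields
\[
\|G_3\|=1,\quad\|G_2\|^2\leq2\|G_1\|,\quad
\|G_1\|^2\leq2\|G_0\|\|G_2\|,\quad
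3|w|\leq\|G_0\|\|G_1\|,\quad\|G_0\|^2=\Psi.
\]
At $w=0$ these relations give $\|G_2\|^3\leq8\Psi(0)^{1/2}$, so
$\|G_2\|\leq1/5$. At $w=1$ they give
\[
9\leq2\Psi(1)^{3/2}\|G_2\|\leq\tfrac25\,6^{3/2}<6,
\]
a contradiction.
\end{IEEEproof}

\subsection{Construction of the dual polynomials}

After removing samples, we may assume that $p=2$, $n_1=4$ and $n_2=3$. By
Kronecker's theorem, $\Gamma$ consists of all the vectors
\[
e^{i\phi}\big(1,e^{i\vartheta_1},e^{2i\vartheta_1},e^{3i\vartheta_1},
e^{i\vartheta_2},e^{2i\vartheta_2}\big),\qquad
(\phi,\vartheta_1,\vartheta_2)\in\R^3.
\]
Suppose that an exact program exists. The map $W$ of Lemma \ref{lem:factor} is
analytic near some point of $\Gamma$. Entrywise multiplication by an element
of $\Gamma$ preserves both $\Gamma$ and $\cD$, so we may assume that
$W(\phi,\vartheta_1,\vartheta_2)$ is analytic near the origin.

With $K$ as in Lemma \ref{lem:notsos}, let $\kappa=1/(8K)$,
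$\alpha=12\kappa$ and $\beta=4\kappa K=1/2$. The nonnegative polynomials
\[
C_1(v)=\kappa v^6+\tfrac12\alpha^2v^2,\qquad
C_2(w)=\kappa\Psi(w)+\tfrac12\beta^2w^2
\]
satisfy, because $\alpha\beta=6\kappa$,
\begin{equation}
C_1(v)+C_2(w)-\tfrac12(\alpha v+\beta w)^2=\kappa F(v,w).
\label{eq:split}
\end{equation}
For small $\varepsilon>0$, put $\delta_1=\varepsilon^{1/5}$,
$\delta_2=\varepsilon^{1/3}$ and
\[
A_1(\vartheta)=\varepsilon^2\cos^6\frac\vartheta2\;
C_1\Big(\frac2{\delta_1}\tan\frac\vartheta2\Big),\qquad
A_2(\vartheta)=\varepsilon^2\cos^4\frac\vartheta2\;
C_2\Big(\frac2{\delta_2}\tan\frac\vartheta2\Big).
\]
These are nonnegative trigonometric polynomials of degrees at most $3$ and
$2$. Coefficient by coefficient,
\begin{equation}
A_1=\frac\varepsilon{\delta_1}
\big(\kappa(2-2\cos\vartheta)^3+\mathcal{O}(\delta_1)\big),\qquad
A_2=\frac\varepsilon{\delta_2}
\big(\kappa K(2-2\cos\vartheta)^2+\mathcal{O}(\delta_2)\big).
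\label{eq:coeff}
\end{equation}
Let $I_j$ be the real function with $I_j(0)=0$ for which $A_j+iI_j$ is a
polynomial in $e^{i\vartheta}$. The corresponding functions for
$(2-2\cos\vartheta)^3$ and $(2-2\cos\vartheta)^2$ are
\[
-30\sin\vartheta+12\sin2\vartheta-2\sin3\vartheta\qquad\text{and}\qquad
-8\sin\vartheta+2\sin2\vartheta,
\]
with derivatives $-12$ and $-4$ at the origin. Write
$A=A_1(\delta_1v)+A_2(\delta_2w)$ and $I=I_1(\delta_1v)+I_2(\delta_2w)$.
Uniformly for bounded $(v,w)$, as $\varepsilon\to0$,
\begin{equation}
\varepsilon^{-2}A\to C_1(v)+C_2(w),\qquad
\varepsilon^{-1}I\to-(\alpha v+\beta w).
\label{eq:limits}
\end{equation}

We claim that $|1-A-iI|\leq1$ everywhere for small $\varepsilon$. By
periodicity, assume that $|\delta_1v|\leq\pi$ and $|\delta_2w|\leq\pi$. The
estimates (\ref{eq:coeff}) give $0\leq A\leq1$ and
$|I|\leq K_1\varepsilon(|v|+|w|)$ for a constant $K_1$. Expanding the
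definition of $A_j$ and using
$2|\vartheta|/\pi\leq|2\sin(\vartheta/2)|\leq|\vartheta|$ gives
\[
A\geq\varepsilon^2\big((v^6+w^4)/K_2-K_2\big)
\]
for a constant $K_2$. Hence $2A-A^2-I^2\geq A-I^2\geq0$ when $(v,w)$ lies
outside a fixed compact set. On that compact set,
$\varepsilon^{-2}(2A-A^2-I^2)$ converges uniformly to $2\kappa F>0$, by
(\ref{eq:split}) and (\ref{eq:limits}). This proves the claim.

The coefficients of $1-\sum_j(A_j+iI_j)(\vartheta_j)$ thus form a vector
$c_\varepsilon\in\cD$. Take $\phi=-\varepsilon(\alpha v+\beta w)$. By
(\ref{eq:factor}), (\ref{eq:split}) and (\ref{eq:limits}),
\[
\big\|\varepsilon^{-1}R_{c_\varepsilon}W(\phi,\delta_1v,\delta_2w)\big\|^2
=\frac{1-(1-A)\cos\phi-I\sin\phi}{\varepsilon^2}
\longrightarrow\kappa F(v,w).
\]
For fixed $(v,w)$, the three arguments of $W$ are
$\mathcal{O}(\varepsilon^{1/5})$. Replacing $W$ by its Taylor polynomial of
degree five changes the matrix inside the norm by
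$\mathcal{O}(\varepsilon^{1/5})$, because $R_{c_\varepsilon}$ is bounded. We
obtain matrix polynomials in $(v,w)$ of degree at most five whose squared
norms converge pointwise to $\kappa F$. Their coefficients are bounded, and a
convergent subsequence expresses $\kappa F$ as a sum of squares. This
contradicts Lemma \ref{lem:notsos}.

Finally, a synchronous system without a common grid has two rates whose ratio
is irrational. The second assertion of the theorem follows from the first one
and (\ref{eq:upper}).\hfill$\blacksquare$

\end{document}
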